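# When Is Generalized Approximate Cross-Validation Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized approximate cross-validation (GACV) was proposed in 1996 to tune smoothing splines with non-Gaussian responses. Whether it shares the asymptotic optimality of generalized cross-validation has remained open. We show that in general it does not. For splines of order $m$, GACV is asymptotically optimal if and only if an explicit functional $\rho$ of the design density and the response variance equals one. For logistic and Poisson regression with an equispaced design, $\rho>1$. When $\rho<(2m+1)/(4m)$, GACV selects essentially the roughest fit on offer. By contrast, AIC, approximate leave-one-out and the unaveraged precursor of GACV are all optimal. These results follow from a non-asymptotic expansion for general kernels and fixed designs. It yields oracle inequalities with leading constant tending to one, and it allows a nearly linear effective dimension.

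**Keywords:** Penalized likelihood, GACV, approximate leave-one-out, smoothing splines, oracle inequalities.

## 1 Introduction

The accuracy of a smoothing spline or kernel machine depends on its penalty parameter. For squared loss, choosing this parameter is well understood. Under mild conditions, Mallows' $C_L$ and generalized cross-validation (Craven and Wahba, 1979) are *asymptotically optimal*: the loss of the selected fit, divided by the loss of the best fit, tends to one (Li, 1986).

With binary or count responses, the estimator is nonlinear and the noise variance depends on the unknown function. Xiang and Wahba (1996) derived GACV for this setting by following the derivation of generalized cross-validation: approximate each leave-one-out fit, then replace the leverages by their averages. GACV and its variants became standard for non-Gaussian smoothing splines (Lin et al., 2000; Gu and Xiang, 2001; Gu, 2013). Their support comes from this derivation and from simulations. To our knowledge, the analogue of Li's theorem has been neither proved nor disproved for GACV.

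**Contributions.** We answer this question for GACV and four related criteria.

- **A characterization for splines.** Each criterion multiplies the correct complexity penalty by a constant $\rho$, which we compute. It is optimal exactly when $\rho=1$. We find the limiting loss ratio for smooth truths, and a threshold for $\rho$ below which the ratio diverges (Theorem 2).
- **Guarantees for general kernels.** We expand the loss and all five criteria in finite samples (Theorem 1). For the three criteria with $\rho=1$, this gives an oracle inequality (Corollary 1). Up to logarithms, the condition for AIC reduces to the one used for generalized cross-validation in least squares when leverages are balanced.

**Related Work.** For linear smoothers, Li's theorem has non-asymptotic counterparts in Kneip (1994) and Bellec and Yang (2020). Andrews (1991) showed that heteroskedastic noise can destroy the optimality of generalized cross-validation for linear estimators. The same mechanism drives our negative result. Here it operates in the correctly specified model for which GACV was designed. The threshold for divergence is a minimal penalty in the sense of Birgé and Massart (2007) and Arlot and Bach (2009).

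The closest positive result is due to Bach (2010). He obtained a risk expansion and a Mallows-type criterion for logistic regression, under a condition that keeps the fit near the truth in the kernel norm. Linearizations of penalized likelihood go back to Cox and O'Sullivan (1990); see also Shang and Cheng (2013). Weill and Wang (2026) split the error of a kernel GLM into bias, linear noise and a perturbation, assuming only local curvature and sub-exponential noise. We use a split of this kind under similar assumptions. These earlier analyses bound the supremum norm of the error by a Hilbert norm, which limits the effective dimension to about $\sqrt n$ or less. Our linearization avoids that step.

Rad and Maleki (2020) and Wilson et al. (2020) compare approximate with exact leave-one-out cross-validation. Our question requires errors that are small relative to a vanishing nonparametric risk.

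**Notations.** Scalar functions and products act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\infty\to\infty}$ for the largest absolute row sum. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the response family and the bound $B$ of Assumption 1. For splines they may also depend on the order, the design density and the true function.

## 2 Problem setup

### 2.1 Generalized linear models with a fixed design

We observe independent responses $y_1,\dots,y_n$. The response $y_i$ has density $\exp(yf_i^*-b(f_i^*))$ with respect to a fixed base measure. The function $b$ is finite on $\mathbb R$ and $b''>0$. This covers logistic, Poisson and unit-variance Gaussian regression.

Write $\mu^*=b'(f^*)$, $w^*=b''(f^*)$ and $\varepsilon=y-\mu^*$. Let $d_b(s,s')=b(s)-b(s')-b'(s')(s-s')$. The negative log-likelihood and the Kullback–Leibler loss are

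$$\ell(f)=\sum_i\{b(f_i)-y_if_i\},\qquad L(f)=\sum_i d_b(f_i,f_i^*).$$

Up to normalization and an additive constant, $L$ is the loss that GACV was built to estimate. The two are related by

$$\ell(f)-\ell(f^*)=L(f)-\langle\varepsilon,f-f^*\rangle.\tag{1}$$

### 2.2 Quadratic regularization

Let $\mathcal V\ne\{0\}$ be a subspace of $\mathbb R^n$ and $\Omega$ a positive semi-definite bilinear form on it. For $\lambda>0$, define

$$\hat f_\lambda=\arg\min_{f\in\mathcal V}\Big\{\ell(f)+\frac\lambda2\Omega(f,f)\Big\}.\tag{2}$$

**Example 1 (Kernel machines).** For a Gram matrix $K$, take $\mathcal V=\operatorname{range}(K)$ and $\Omega(f,f)=f^\top K^+f$.

**Example 2 (Smoothing splines).** For distinct $x_1,\dots,x_n\in[0,1]$, take $\mathcal V=\mathbb R^n$. Let $\Omega(f,f)$ be the minimum of $\int_0^1(F^{(m)})^2$ over all $F$ in the Sobolev space $W^{m,2}$ with $F(x_i)=f_i$.

For a positive weight vector $w$, let $H_\lambda(w)$ be the matrix that maps $z$ to the unique $v\in\mathcal V$ satisfying

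$$\langle wv,\varphi\rangle+\lambda\Omega(v,\varphi)=\langle z,\varphi\rangle\quad\text{for all }\varphi\in\mathcal V.\tag{3}$$

In a basis $X$ of $\mathcal V$, we have $H_\lambda(w)=X(X^\top\operatorname{diag}(w)X+\lambda\Omega)^{-1}X^\top$. The least-squares hat matrix is $A_\lambda=H_\lambda(\mathbf 1)$, and its largest leverage is $h_\lambda=\max_i(A_\lambda)_{ii}$.

## 3 Methodology

For a fit $\hat f=\hat f_\lambda$, set

$$\hat\varepsilon=y-b'(\hat f),\quad \hat w=b''(\hat f),\quad \hat H=H_\lambda(\hat w),\quad \hat d=\sum_i\hat w_i\hat H_{ii},\quad a_i=\frac{\hat H_{ii}}{1-\hat w_i\hat H_{ii}}.$$

One Newton step approximates the $i$th leave-one-out prediction by $\hat f_i-a_i\hat\varepsilon_i$. We study five criteria.

| Criterion $\mathcal C(\lambda)$ | Formula | Reference |
|---|---|---|
| AIC | $\ell(\hat f)+\hat d$ | see Wood (2017) |
| ALO | $\ell(\hat f-a\hat\varepsilon)$ | Rad and Maleki (2020) |
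| ACV | $\ell(\hat f)+\sum_ia_iy_i\hat\varepsilon_i$ | Xiang and Wahba (1996) |
| GACV | $\ell(\hat f)+\frac{\operatorname{tr}\hat H}{n-\hat d}\sum_iy_i\hat\varepsilon_i$ | Xiang and Wahba (1996) |
| Deviance GCV | $\ell(\hat f)/(1-\hat d/n)^2$ | Hastie and Tibshirani (1990) |

We consider deviance GCV only for logistic regression, where $2\ell$ is the deviance. GACV is obtained from ACV by averaging the numerator and the denominator of $a_i$ over $i$.

Given a finite grid $\Lambda$, a criterion selects any $\hat\lambda\in\arg\min_{\Lambda}\mathcal C$. It is *asymptotically optimal* if

$$\mathrm{Ratio}_n:=\frac{L(\hat f_{\hat\lambda})}{\min_{\lambda\in\Lambda}L(\hat f_\lambda)}\longrightarrow1\quad\text{in probability.}$$

## 4 Theoretical guarantees

### 4.1 Assumptions

Fix $\delta\in(0,1/e]$ and put $t=\log(n|\Lambda|/\delta)$. Let $\bar f_\lambda$ be the noise-free fit, which solves (2) with $\mu^*$ in place of $y$.

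**Assumption 1 (Bounded signal).** $\|f^*\|_\infty\le B$ and $\|\bar f_\lambda\|_\infty\le B$ for all $\lambda\in\Lambda$.

In Example 1 this holds if $K_{ii}\le1$ and the true function has kernel norm at most $B$, because $\Omega(\bar f_\lambda,\bar f_\lambda)\le\Omega(f^*,f^*)$. Nothing is assumed about the random fit. Below, $c_0\le 1$ is a sufficiently small constant that depends only on $b$ and $B$.

**Assumption 2 (Small leverage).**

$$\eta:=t^4\chi\le c_0,\qquad\text{where }\ \chi=\max_{\lambda\in\Lambda}\frac{h_\lambda\operatorname{tr}A_\lambda}{\operatorname{tr}A_\lambda^2}.$$

If leverages are balanced, meaning $h_\lambda\asymp\operatorname{tr}A_\lambda/n$, the fraction is of order $(\operatorname{tr}A_\lambda)^2/(n\operatorname{tr}A_\lambda^2)$. This is the quantity in Craven and Wahba (1979).

Three of the criteria need one more condition. Let $w_-$ and $w_+$ be the minimum and maximum of $b''$ on $[-B-3,B+3]$, and let $\Gamma_\lambda=\sup_{w\in[w_-,w_+]^n}\|H_\lambda(w)\|_{\infty\to\infty}$.

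**Assumption 3 (Stability).** $t\,h_\lambda\Gamma_\lambda\le c_0$ for all $\lambda\in\Lambda$.

The Cauchy–Schwarz inequality gives $\Gamma_\lambda\lesssim\sqrt{nh_\lambda}$. With balanced leverages, Assumption 3 therefore allows $\operatorname{tr}A_\lambda$ up to $n^{2/3}$, apart from logarithms. For splines we prove $\Gamma_\lambda\lesssim1$.

### 4.2 Main results

With $\bar w=b''(\bar f_\lambda)$ and $H=H_\lambda(\bar w)$, define the deterministic quantities

$$\beta_\lambda=L(\bar f_\lambda),\qquad V_\lambda=\frac12\sum_{i,j}\bar w_iw_j^*H_{ij}^2,\qquad R_\lambda=\beta_\lambda+V_\lambda,\qquad D_\lambda=\sum_iw_i^*H_{ii}.$$

They play the roles of bias, variance, risk and optimism. Let $\omega=n^{-1}\sum_iw_i^*$. For binary responses let $\bar e=n^{-1}\sum_i\operatorname{Ent}(\mu_i^*)$, where $\operatorname{Ent}$ is the binary entropy in nats. Set

$$\rho_\lambda=\begin{cases}1&\text{for AIC, ALO and ACV},\\ \omega\operatorname{tr}H/D_\lambda&\text{for GACV},\\ 2\bar e&\text{for deviance GCV}.\end{cases}$$

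**Theorem 1 (Expansion of the criteria).** *Let Assumptions 1 and 2 hold. For ALO, ACV and GACV, let Assumption 3 hold as well. Put $\mathcal E_\lambda=\sqrt\eta\,R_\lambda+t\sqrt{R_\lambda}+t^2$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$, the fit $\hat f_\lambda$ exists, is unique, and satisfies*

$$L(\hat f_\lambda)=R_\lambda+O(\mathcal E_\lambda),\qquad \mathcal C(\lambda)-\ell(f^*)=R_\lambda+(\rho_\lambda-1)D_\lambda+O(\mathcal E_\lambda).$$

**Corollary 1 (Oracle inequality).** *On the same event, for AIC, ALO and ACV and every $\alpha\in[\sqrt\eta,\sqrt{c_0}]$,*

$$L(\hat f_{\hat\lambda})\le(1+C\alpha)\min_{\lambda\in\Lambda}L(\hat f_\lambda)+\frac{Ct^2}{\alpha},$$

*where $C$ depends only on $b$ and $B$.*

We now turn to smoothing splines of order $m\ge1$. Let $p$ be a continuous positive density on $[0,1]$, and let $x_i$ be its quantile of level $(i-\frac12)/n$. Let $f_i^*=f^*(x_i)$ for a fixed $f^*\in W^{m,2}$ that is not a polynomial of degree less than $m$. We index the penalty by an inverse bandwidth $k$:

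$$\Lambda=\{nk^{-2m}:k=1,\dots,k_n\},\qquad \frac{k_n}{n^{1/(2m+1)}}\to\infty,\qquad \frac{k_n\log^4n}{n}\to0.\tag{4}$$

Write $w(x)=b''(f^*(x))$. Set $\rho=1$ for AIC, ALO and ACV, and

$$\rho_{\rm GACV}=\int wp\cdot\frac{\int(wp)^{1/(2m)}\,w^{-1}}{\int(wp)^{1/(2m)}},\qquad \rho_{\rm GCV}=2\int\operatorname{Ent}(b'(f^*))\,p.$$

**Theorem 2 (Smoothing splines).** *Consider any of the five criteria in this setting, and let $\kappa=1+\frac{4m}{2m-1}(\rho-1)$.*

*(a) The criterion is asymptotically optimal if and only if $\rho=1$.*

*(b) Suppose $\rho>\frac{2m+1}{4m}$. If $f^*\in W^{2m,2}$ and its derivatives of orders $m,\dots,2m-1$ vanish at both endpoints, then*

$$\mathrm{Ratio}_n\longrightarrow\frac{\kappa+4m}{4m+1}\,\kappa^{-1/(4m+1)}\quad\text{in probability.}$$

*(c) Suppose $\rho<\frac{2m+1}{4m}$. Then the selected index satisfies $\hat k/k_n\to1$ in probability. With probability tending to one, $L(\hat f_{\hat\lambda})\asymp k_n$, whereas $\min_\Lambda L(\hat f_\lambda)\lesssim n^{1/(2m+1)}$.*

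The proofs are in Appendices B and C.

**Remark 1 (Equispaced designs).** If $p\equiv1$, Chebyshev's association inequality gives $\int w\int w^{1/(2m)-1}>\int w^{1/(2m)}$ unless $w$ is constant. In logistic and Poisson regression, $w$ is nonconstant whenever $f^*$ is. GACV is then suboptimal for *every* $f^*$ in Theorem 2. The cost can be small: for $m=2$ and $\rho=1.2$, the limit in (b) is about $1.01$.

**Remark 2 (Designs on which GACV collapses).** We have $\rho_{\rm GACV}=\mathbb E_p[w]\,\mathbb E_\nu[1/w]$, where $\nu\propto(wp)^{1/(2m)}$. Start from a smooth positive density for which $\nu$ concentrates near a maximizer of $w$. Mix it, with small weight, into a bump at a minimizer of $w$. A bump of width $s$ adds only $O(s^{1-1/(2m)})$ to $\int p^{1/(2m)}$, so a narrow enough bump barely changes $\nu$. Thus $\rho_{\rm GACV}$ can be made arbitrarily close to $\min w/\max w$.

For cubic splines the threshold in (c) is $5/8$. Case (c) therefore occurs for some smooth design as soon as the success probability takes both values $0.19$ and $0.5$. With $k_n=\lfloor n/\log^5n\rfloor$, the loss per observation is then of order $\log^{-5}n$ for GACV and $O(n^{-4/5})$ for ACV.

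**Remark 3 (Some leverage condition is necessary).** Without Assumption 2, no selection rule is asymptotically optimal for all bounded truths. Take logistic regression with $K=I$, so that $\chi=1$ and $\hat f_\lambda=s(\lambda)(2y-1)$. Let $\Lambda$ consist of the two penalties with $s=1$ and $s=2$.

If $f^*=0$, then $s=1$ is better by a constant factor. If $f^*\in\{\pm B\}^n$, then $L/n$ converges to a positive function of $s$ whose unique minimizer is $\log\cosh B$. Choose $\cosh B=e^2$, so that $s=2$ is better by a constant factor. With uniformly random signs, $y$ is uniform on $\{0,1\}^n$, as it is under $f^*=0$. Any rule therefore errs with probability at least $1/2$ under one of these truths.

## 5 Proof sketch and key intermediate results

Fix $\lambda$ and drop it from the notation. Write $R^+=R+t^2$. Lemmas 1 and 2 hold for all $\lambda\in\Lambda$ on one event of probability at least $1-\delta$, constructed in Appendix A.

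### 5.1 Analysis of the estimator

Let $u=H\varepsilon$, let $g=\bar f+u$ be the linearized fit, and let $\Delta=\hat f-g$. Each coordinate of $u$ is small, so $g$ solves the likelihood equations up to a residual that is small in every coordinate. Convexity makes the objective grow at least linearly in each $|\Delta_i|$, which is enough to absorb this residual. We therefore need no bound on $\|\Delta\|_\infty$.

**Lemma 1 (Linearization).** *Under Assumptions 1 and 2, $\hat f$ exists and is unique, and*

$$\sum_i\min(\Delta_i^2,|\Delta_i|)+\sum_id_b(\hat f_i,g_i)+\lambda\Omega(\Delta,\Delta)\lesssim thR^+.\tag{5}$$

*Moreover, $L(\hat f)=R+O(\mathcal E)$ and $\ell(\hat f)-\ell(f^*)=R-D+O(\mathcal E)$.*

### 5.2 Analysis of the estimated leverages

By (5), few coordinates of $\Delta$ are large. They perturb the Hessian by a matrix of low rank, which has little effect on $\hat d$.

**Lemma 2 (Leverages).** *Under Assumptions 1 and 2, $|\hat d-D|\lesssim\sqrt\chi R^+$. If Assumption 3 also holds, then $\|\Delta\|_\infty\le1$ and $\sum_i|\hat H_{ii}-H_{ii}|\lesssim\sqrt\chi R^+$.*

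### 5.3 Putting things together

By Lemma 1, the right quantity to add to $\ell(\hat f)$ is $D=\sum_iw_i^*H_{ii}$. AIC, ALO and ACV estimate it. GACV instead estimates $\omega\sum_iH_{ii}$, which ignores the association between leverage and variance. The next lemma measures this association for splines.

**Lemma 3 (Spline asymptotics).** *In the setting of Theorem 2 with $\delta=1/n$, Assumptions 1–3 hold for large $n$, $\eta\to0$, and $\operatorname{tr}A\lesssim k$. Uniformly over $\log n\le k\le k_n$,*

$$D\sim d_0k,\qquad V\sim vk,\qquad \rho_\lambda\to\rho,\qquad \beta=(1+o(1))\,n\beta_0(k)+o(1).$$

*Here $d_0>0$ and $v=\frac{2m-1}{4m}d_0$. The function $\beta_0$ does not depend on $n$ and satisfies $k^{-4m}\lesssim\beta_0(k)\lesssim k^{-2m}$ for real $k\ge1$. Its first two derivatives with respect to $\log k$ are $O(\beta_0(k))$. Under the smoothness condition of Theorem 2(b), $k^{4m}\beta_0(k)$ has a finite positive limit.*

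## 6 Conclusion

The averaging step that turns ACV into GACV costs asymptotic optimality, and on some designs it costs the convergence rate. Omitting the step, or using AIC or ALO, restores optimality. Our results concern fixed designs, known dispersion and finite grids. They do not cover effective dimensions of order $n/\log^4n$ or more. At the threshold $\rho=(2m+1)/(4m)$ we prove suboptimality but do not determine its size.

## Appendix A. Preliminaries

### A.1 Deterministic bounds

Write $T=\operatorname{tr}A$ and $\bar\mu=b'(\bar f)$. We have $0\preceq A\preceq I$. For $w\in[w_-,w_+]^n$, the matrix $H(w)$ lies between constant multiples of $A$ in the semi-definite order. Hence

$$\|H(w)\|\lesssim1,\qquad (H(w)^2)_{ii}\lesssim H(w)_{ii}\asymp A_{ii},\qquad |H(w)_{ij}|\lesssim h,\qquad \|H(w)\|_F^2\asymp\operatorname{tr}A^2.$$

In particular $D\asymp T$ and $V\asymp\operatorname{tr}A^2\le T$. Assumption 1 gives $\beta\asymp\|\bar f-f^*\|^2\lesssim n$.

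Since $\operatorname{tr}A^2\le\min(T,T^2)$ and $T\le nh$, we have $\chi\ge\max(h,1/n)$. Together with Assumption 2, this gives

$$h\le\chi,\qquad T^2/n\le hT\lesssim\chi V,\qquad t^4\le n,\qquad R^+\lesssim n.\tag{6}$$

By the Cauchy–Schwarz inequality,

$$\sum_iA_{ii}|z_i|\le\sqrt{hT}\,\|z\|\lesssim\sqrt\chi R^+\qquad\text{whenever }\|z\|^2\lesssim R^+.\tag{7}$$

Finally, $t^2\sqrt\chi R^+=\sqrt\eta R^+\le\mathcal E\lesssim R^+$.

### A.2 Concentration

The $\varepsilon_i$ are independent and centered. Their sub-exponential norms are $O(1)$, since $b$ is finite everywhere and $|f_i^*|\le B$. For a fixed vector $z$, a fixed symmetric matrix $P$ and $s\ge1$, each of the following holds with probability at least $1-2e^{-s}$:

$$|\langle z,\varepsilon\rangle|\lesssim\sqrt s\|z\|+s\|z\|_\infty,\qquad |\varepsilon^\top P\varepsilon-\mathbb E\,\varepsilon^\top P\varepsilon|\lesssim\sqrt s\|P\|_F+s^2\|P\|.$$

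The first is Bernstein's inequality. The second is the sub-exponential Hanson–Wright inequality (Götze et al., 2021, Proposition 1.1 with $\alpha=1$).

Take $s\asymp t$ and a union bound over $O(n|\Lambda|)$ events. With probability at least $1-\delta$, for all $\lambda\in\Lambda$,

$$\|\varepsilon\|_\infty\lesssim t,\qquad\|u\|_\infty\lesssim\sqrt{th},\tag{8}$$

$$|\langle\varepsilon,u\rangle-D|+|\langle\bar wu,u\rangle-2V|+\Big|\sum_iH_{ii}\varepsilon_i^2-D\Big|\lesssim t\sqrt V+t^2,\tag{9}$$

$$|\langle\varepsilon,\bar f-f^*\rangle|+|\langle\bar\mu-\mu^*,u\rangle|+\Big|\sum_iH_{ii}\mu_i^*\varepsilon_i\Big|\lesssim t\sqrt R,\tag{10}$$

$$\big|\|\varepsilon\|^2-n\omega\big|+|\langle\mu^*,\varepsilon\rangle|+|\langle f^*,\varepsilon\rangle|\lesssim\sqrt{nt}.\tag{11}$$

We work on this event from now on. By (9), $\|u\|^2\lesssim R^+$ and $\langle\varepsilon,u\rangle\lesssim T+t^2$.

## Appendix B. Proof of Theorem 1 and Corollary 1

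### B.1 Proof of Lemma 1

**The perturbation.** Put $r=b'(g)-\bar\mu-\bar wu$ and $c=w_-/2$. Since $th\le c_0$, (8) gives $\|u\|_\infty\le1$ and $|r_i|\lesssim u_i^2$. Thus $\|r\|_\infty\lesssim th$, so $\|r\|_\infty\le c/2$ for small $c_0$. Also $\|r\|^2\lesssim thR^+$.

Add the first-order condition for $\bar f$ to equation (3) for $u$. This gives

$$\langle b'(g)-y,\varphi\rangle+\lambda\Omega(g,\varphi)=\langle r,\varphi\rangle\quad\text{for all }\varphi\in\mathcal V.\tag{12}$$

If $J$ denotes the objective in (2), it follows that for all $z\in\mathcal V$,

$$J(g+z)-J(g)=\langle r,z\rangle+\sum_id_b(g_i+z_i,g_i)+\frac\lambda2\Omega(z,z).$$

Let $\psi(s)=\min(s^2,|s|)$. Then $d_b(g_i+s,g_i)\ge c\psi(s)$. For $|s|\le1$ this is Taylor's theorem, and for $|s|>1$ it follows from convexity. The same two cases, with $|r_i|\le c/2$, give

$$|r_is|\le\frac c2\psi(s)+\frac{r_i^2}{2c}.$$

Therefore

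$$J(g+z)-J(g)\ge\frac12\sum_id_b(g_i+z_i,g_i)+\frac\lambda2\Omega(z,z)-\frac{\|r\|^2}{2c}.$$

So $J$ is coercive. It is also strictly convex, and hence has a unique minimizer. At $z=\Delta$ the left side is nonpositive, which proves (5).

Now split coordinates according to whether $|\Delta_i|\le1$. By (5),

$$|\langle z,\Delta\rangle|\lesssim\sqrt{th}\,R^+\qquad\text{whenever }\|z\|^2\lesssim R^+\text{ and }\|z\|_\infty\lesssim1.\tag{13}$$

**The loss.** The three-point identity for $d_b$, followed by Taylor's theorem in the second line, gives

$$L(\hat f)=L(g)+\langle b'(g)-\mu^*,\Delta\rangle+\sum_id_b(\hat f_i,g_i),$$

$$L(g)=\beta+\langle\bar\mu-\mu^*,u\rangle+\tfrac12\langle\bar wu,u\rangle+O(\|u\|_\infty\|u\|^2).$$

Apply (5) and (13) to the first line, and (8)–(10) to the second. We obtain $L(\hat f)=R+O(\mathcal E)$.

**The optimism.** By (9) and (10),

$$\langle\varepsilon,\hat f-f^*\rangle=D+\langle\varepsilon,\Delta\rangle+O(\mathcal E).$$

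Equation (3) for $u$, tested against $\Delta$, gives $\langle\varepsilon,\Delta\rangle=\langle\bar wu,\Delta\rangle+\lambda\Omega(u,\Delta)$. The first term is covered by (13).

Testing against $u$ instead gives $\lambda\Omega(u,u)\le\langle\varepsilon,u\rangle\lesssim T+t^2$. By the Cauchy–Schwarz inequality, (5) and (6),

$$\lambda|\Omega(u,\Delta)|\lesssim\sqrt{(T+t^2)\,thR^+}\lesssim\sqrt{t\chi}\,R^+.$$

Thus $\langle\varepsilon,\hat f-f^*\rangle=D+O(\mathcal E)$, and (1) completes the proof. ∎

### B.2 Proof of Lemma 2

Let $S=\{i:|\Delta_i|>1\}$. By (5), $|S|\lesssim thR^+\le\sqrt\chi R^+$. Let $\tilde w$ equal $\hat w$ outside $S$ and $\bar w$ on $S$, and put $\tilde H=H(\tilde w)$. Then $\tilde w\in[w_-,w_+]^n$, and (5) gives

$$\|\tilde w-\bar w\|^2+\|\tilde w-w^*\|^2\lesssim R^+.$$

The resolvent identity reads $\tilde H-H=\tilde H\operatorname{diag}(\bar w-\tilde w)H$. With (7), it yields

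$$\sum_i|\tilde H_{ii}-H_{ii}|\le\sum_j|\bar w_j-\tilde w_j|\sqrt{(\tilde H^2)_{jj}(H^2)_{jj}}\lesssim\sum_j|\bar w_j-\tilde w_j|A_{jj}\lesssim\sqrt\chi R^+.\tag{14}$$

Using (7) once more, $\sum_i\tilde w_i\tilde H_{ii}=D+O(\sqrt\chi R^+)$.

For any positive weights $w$,

$$\sum_iw_iH(w)_{ii}=\dim\mathcal V-\operatorname{tr}M(w),\qquad M(w)=\lambda\Omega^{1/2}(X^\top\operatorname{diag}(w)X+\lambda\Omega)^{-1}\Omega^{1/2},$$

and $0\preceq M(w)\preceq I$. The difference $M(\hat w)-M(\tilde w)$ has rank at most $|S|$ and norm at most one. Hence $|\hat d-\sum_i\tilde w_i\tilde H_{ii}|\le|S|$, which proves the first claim.

Now let Assumption 3 hold. For $z\in[-1,1]^n$, define $w(z)=\int_0^1b''(g+sz)\,ds$, which lies in $[w_-,w_+]^n$. The continuous map $z\mapsto-H(w(z))r$ sends the cube into itself, because $\Gamma\|r\|_\infty\lesssim th\Gamma\le c_0$. By Brouwer's theorem it has a fixed point $z\in\mathcal V$. This point satisfies

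$$\langle b'(g+z)-b'(g),\varphi\rangle+\lambda\Omega(z,\varphi)=-\langle r,\varphi\rangle\quad\text{for all }\varphi\in\mathcal V.$$

Adding (12) shows that $g+z$ is stationary for $J$, so $z=\Delta$. Thus $S$ is empty and $\hat H=\tilde H$. The last claim is (14). ∎

### B.3 Proof of Theorem 1

By Lemma 1, it suffices to show that $\mathcal C(\lambda)-\ell(\hat f)=\rho_\lambda D+O(\mathcal E)$. For AIC this is Lemma 2.

**ACV and ALO.** Under Assumption 3, $\|\hat f\|_\infty\le B+2$. It follows that

$$\|\hat\varepsilon-\varepsilon\|^2\lesssim R^+,\qquad \|y\|_\infty+\|\hat\varepsilon\|_\infty\lesssim t,\qquad \hat H_{ii}\lesssim A_{ii}\le h.$$

Hence $a_i=\hat H_{ii}+O(hA_{ii})$. By Lemma 2 and (6), $\sum_i|a_i-H_{ii}|\lesssim\sqrt\chi R^+$.

Consider the sums $\sum_ia_iy_i\hat\varepsilon_i$ and $\sum_ia_i\hat\varepsilon_i^2$. Replacing $a_i$ by $H_{ii}$ changes each by $O(t^2\sqrt\chi R^+)$. Replacing $\hat\varepsilon_i$ by $\varepsilon_i$ then changes each by $O(t\sqrt\chi R^+)$, by (7). By (9) and (10), both sums equal $D+O(\mathcal E)$. This settles ACV.

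For ALO, $|a_i\hat\varepsilon_i|\lesssim th$, so these shifts are at most one. Taylor's theorem gives

$$\ell(\hat f-a\hat\varepsilon)-\ell(\hat f)=\sum_ia_i\hat\varepsilon_i^2+O(t^2hT)=D+O(\mathcal E).$$

**GACV.** Put $\zeta=\sqrt{R^+/n}+T/n$. By (6), $\zeta\lesssim1$ and $T\zeta\lesssim\sqrt\chi R^+$. The first claim of Lemma 2 gives $\hat d/n\lesssim\min(\zeta,\sqrt\chi)$. In particular $\hat d\le n/2$.

By (11), $\|y\|^2\lesssim n$ and

$$\langle y,\hat\varepsilon\rangle=\langle y,\varepsilon\rangle+O(\sqrt{nR^+})=n\omega+O(n\zeta).$$

The GACV penalty is therefore

$$\big(\operatorname{tr}H+O(\sqrt\chi R^+)\big)\big(\omega+O(\zeta)\big)=\omega\operatorname{tr}H+O(\mathcal E).$$

**Deviance GCV.** Here $\ell(f^*)=n\bar e-\langle f^*,\varepsilon\rangle$. Lemma 1 and (11) give $\ell(\hat f)/n=\bar e+O(\zeta)$. The penalty is

$$\hat d\cdot\frac{\ell(\hat f)}n\big(2+O(\hat d/n)\big)=\hat d\,\big(2\bar e+O(\zeta)\big)=2\bar eD+O(\mathcal E).\qquad∎$$

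### B.4 Proof of Corollary 1

We have $\mathcal E_\lambda\lesssim\alpha R_\lambda+t^2/\alpha$. For small $c_0$, Theorem 1 then gives $R_\lambda\lesssim L(\hat f_\lambda)+t^2/\alpha$. Hence, for every $\lambda\in\Lambda$,

$$|\mathcal C(\lambda)-\ell(f^*)-L(\hat f_\lambda)|\lesssim\alpha L(\hat f_\lambda)+t^2/\alpha.$$

Apply this to both sides of $\mathcal C(\hat\lambda)\le\mathcal C(\lambda)$ and rearrange. ∎

## Appendix C. Proofs for smoothing splines

### C.1 Proof of Lemma 3

Put $\tau=k^{-2m}=\lambda/n$. For weights $q_i$ in a fixed compact subset of $(0,\infty)$, define quadratic forms on $W^{m,2}$ by

$$N(F)=\int F^2+\tau\int(F^{(m)})^2,\qquad Q_n^q(F)=\frac1n\sum_iq_iF(x_i)^2+\tau\int(F^{(m)})^2.$$

The standard Sobolev interpolation inequalities give, for $k\ge1$ and $0\le j\le m$,

$$\int(F^{(j)})^2\lesssim k^{2j}N(F),\qquad\|F\|_\infty^2\lesssim kN(F).\tag{15}$$

The distribution function of the design is within $1/(2n)$ of that of $p$. Integration by parts and (15) therefore show that, for any fixed absolutely continuous $\phi$,

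$$\Big|\frac1n\sum_i(\phi F_1F_2)(x_i)-\int\phi F_1F_2\,p\Big|\lesssim\frac kn\sqrt{N(F_1)N(F_2)}.\tag{16}$$

This applies to $\phi=1$ and $\phi=w$. Since $k_n/n\to0$, we get $Q_n^q\asymp N$ for large $n$. If $G$ is the reproducing kernel of $Q_n^q$, then $H(q)_{ij}=G(x_i,x_j)/n$.

All limits below are along arbitrary sequences with $k\to\infty$ and $k\le k_n$. This gives the stated uniformity.

**Step 1: the noise-free fit.** Regard $\bar f$ as a spline and let $z=\bar f-f^*$. Comparing its objective value with that of $f^*$ gives $\int(z^{(m)})^2\lesssim1$ and $\beta\lesssim n\tau$.

By the first bound, $z$ is a polynomial of degree less than $m$ plus a uniformly bounded function. By the second, and since $d_b(f_i^*+s,f_i^*)\gtrsim\psi(s)$, we have $n^{-1}\sum_i|z(x_i)|\lesssim1$. The polynomial is therefore bounded for large $n$, and Assumption 1 holds.

Consequently $N(z)\lesssim\beta/n+\tau\lesssim\tau$. By (15), $\|z\|_\infty^2\lesssim k^{1-2m}\to0$.

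**Step 2: off-diagonal decay.** We use the exponential weighting of Combes and Thomas (1973). Fix $x_0$ and let $F(x)=e^{sk(x-x_0)}G(x,x_0)$ with $|s|\le1$. By the reproducing property and (15),

$$F(x_0)=Q_n^q\big(e^{-sk(\cdot-x_0)}F,\;e^{sk(\cdot-x_0)}F\big)=Q_n^q(F)+O(|s|N(F)).$$

For $|s|$ equal to a small constant $s_0$, this gives $N(F)\lesssim F(x_0)\lesssim\sqrt{kN(F)}$. Hence $\|F\|_\infty\lesssim k$. Using both signs of $s$,

$$|H(q)_{ij}|\lesssim\frac kn\,e^{-s_0k|x_i-x_j|}.$$

The design spacings are at least of order $1/n$. So $h\lesssim k/n$, $\operatorname{tr}A\lesssim k$ and $\Gamma\lesssim1$.

**Step 3: the diagonal.** The following calculation recovers the diagonal of Silverman's (1984) equivalent kernel. Suppose $\max_i|q_i-\phi(x_i)|\to0$ for a fixed positive absolutely continuous $\phi$. By (16), uniformly in $F$,

$$Q_n^q(F)=(1+o(1))\Big\{\int F^2\phi p+\tau\int(F^{(m)})^2\Big\}.$$

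Also $1/G(x,x)=\inf\{Q_n^q(F):F(x)=1\}$. Let $x\to x_0\in(0,1)$, put $\theta=(\phi p)(x_0)$, and substitute $U(\xi)=F(x+\xi/k)$. Then

$$\frac{k}{G(x,x)}\longrightarrow\inf_{U(0)=1}\int_{\mathbb R}\big\{\theta U^2+(U^{(m)})^2\big\}=\frac{\theta^{1-1/(2m)}}{c_m},\qquad c_m=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+\xi^{2m}}.$$

Compactly supported test functions give the upper limit. For the lower limit, the rescaled minimizers are bounded in $W^{m,2}$ on each bounded interval. A subsequence converges weakly and locally uniformly, and the energy is lower semicontinuous. The value of the infimum follows by Fourier transform.

The convergence is uniform on compact subsets of $(0,1)$, and Step 2 bounds the contribution of the endpoints. So for every continuous $\varphi$,

$$\frac1k\sum_i\varphi(x_i)H(q)_{ii}\longrightarrow c_m\int\varphi\,(\phi p)^{1/(2m)-1}p.\tag{17}$$

By Step 1, we may take $q=\bar w$ and $\phi=w$. Choosing $\varphi=w$ and then $\varphi=1$ gives

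$$\frac Dk\to d_0:=c_m\int(wp)^{1/(2m)},\qquad\frac{\operatorname{tr}H}k\to c_m\int(wp)^{1/(2m)}w^{-1}.$$

Since $\omega$ and $\bar e$ are Riemann sums, $\rho_\lambda\to\rho$.

**Step 4: the variance.** Let $\Psi(s)=\sum_i\bar w_iH(s\bar w)_{ii}$. Diagonalizing $\lambda\Omega$ relative to $\operatorname{diag}(\bar w)$ writes $\Psi(s)$ as a sum of terms $1/(s+\gamma)$ with $\gamma\ge0$. Thus $\Psi$ is convex, and

$$-\Psi'(1)=\sum_{i,j}\bar w_i\bar w_jH_{ij}^2\sim2V.$$

By (17), $\Psi(s)/k\to d_0s^{1/(2m)-1}$. Derivatives of convex functions converge wherever the limit is differentiable. Hence $2V/k\to(1-\frac1{2m})d_0$.

The same argument with unit weights gives $\operatorname{tr}A^2\gtrsim k$ for large $k$. For bounded $k$ this also holds, because $A$ fixes constant vectors. With Step 2, we obtain $\chi\lesssim k_n/n$. As $t\le3\log n$, condition (4) yields $\eta\to0$ and Assumptions 2 and 3.

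**Step 5: the bias.** Let $Q(F)=\int F^2wp+\tau\int(F^{(m)})^2$. Define $z_0$ by

$$Q(z_0,\varphi)=-\tau\int f^{*(m)}\varphi^{(m)}\quad\text{for all }\varphi\in W^{m,2}.$$

Then $N(z_0)\lesssim\tau$. The function $z=\bar f-f^*$ solves the same equation with $Q_n^q$ in place of $Q$. Here $q_i=\int_0^1b''(f_i^*+sz(x_i))\,ds$, which equals $w(x_i)+o(1)$ uniformly by Step 1.

Write $\|F\|_n^2=n^{-1}\sum_iw(x_i)F(x_i)^2$. For $\varphi=z-z_0$, we have $Q_n^q(\varphi)=Q(z_0,\varphi)-Q_n^q(z_0,\varphi)$. By (16),

$$\|z-z_0\|_n\lesssim\frac kn\sqrt\tau+o(1)\|z_0\|_n.$$

The first term on the right is $o(n^{-1/2})$. Set $\beta_0(k)=\frac12\int z_0^2wp$. By (16) again, $n\|z_0\|_n^2=2n\beta_0(k)+O(k\tau)$, and $k\tau\to0$. Since $\beta=(\frac12+o(1))\,n\|z\|_n^2$, we conclude that $\beta=(1+o(1))\,n\beta_0(k)+o(1)$.

Finally, take an orthonormal basis $(e_j)$ of $L^2(wp)$ that diagonalizes the form $\int(F^{(m)})^2$, with eigenvalues $\gamma_j\ge0$. If $f^*=\sum_j\vartheta_je_j$, then

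$$\beta_0(k)=\frac12\sum_j\vartheta_j^2\,\pi_j^2,\qquad\pi_j=\frac{\tau\gamma_j}{1+\tau\gamma_j},\qquad0<\sum_j\vartheta_j^2\gamma_j<\infty.$$

This gives $\tau^2\lesssim\beta_0(k)\lesssim\tau$. The derivative bounds follow from $d\pi_j/d\log k=-2m\,\pi_j(1-\pi_j)$.

Under the condition of Theorem 2(b), integration by parts gives $\gamma_j\vartheta_j=(-1)^m\int f^{*(2m)}e_j$. By Parseval's identity and monotone convergence,

$$k^{4m}\beta_0(k)\to\frac12\int\frac{(f^{*(2m)})^2}{wp}\in(0,\infty).\qquad∎$$

### C.2 Proof of Theorem 2

Define

$$F_\kappa(k)=n\beta_0(k)+\kappa vk,\qquad\Phi(s)=\inf_{k\ge1}\{s\beta_0(k)+vk\},$$

where the infimum is over real $k$. By Lemma 3,

$$n^{1/(4m+1)}\lesssim\Phi(n)\lesssim n^{1/(2m+1)}.\tag{18}$$

Any $k$ with $F_1(k)\lesssim\Phi(n)$ lies between a positive power of $n$ and $O(n^{1/(2m+1)})$. Rounding such a $k$ to an integer changes $F_1$ and $F_\kappa$ by $o(\Phi(n))$.

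We work on the event of Theorem 1 with $\delta=1/n$. Since $\eta\to0$ and $t^2=o(\Phi(n))$, uniformly over grid points $k\ge\log n$,

$$L(\hat f_\lambda)=(1+o(1))F_1(k),\qquad\mathcal C(\lambda)-\ell(f^*)=F_\kappa(k)+o(F_1(k)).\tag{19}$$

Indices $k<\log n$ can be discarded. Indeed, $\beta_\lambda$ is nondecreasing in $\lambda$, so $\beta_\lambda\gtrsim n/\log^{4m}n$ at these indices, while $D$ and $\operatorname{tr}H$ are $O(\log n)$. By Theorem 1, the loss and the centered criterion are then at least of order $n/\log^{4m}n$. Both are $O(n^{1/(2m+1)})$ at $k\asymp n^{1/(2m+1)}$. Thus $\hat k\ge\log n$, and

$$\mathrm{Ratio}_n=(1+o(1))\,F_1(\hat k)/\Phi(n).$$

**Part (a).** If $\rho=1$, then $\kappa=1$, and (19) gives optimality.

Conversely, suppose $\kappa\ne1$ and $\mathrm{Ratio}_n\to1$ in probability. For each large $n$, we can pick an outcome on which (19) holds, in such a way that $F_1(\hat k)=(1+o(1))\Phi(n)$. Consider the two functions

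$$s\mapsto F_1(\hat ke^s),\qquad s\mapsto F_\kappa(\hat ke^s),\qquad |s|\le1.$$

Each is minimized at $s=0$ up to an error $o(\Phi(n))$. For the first, this follows from the definition of $\Phi$. For the second, it follows from (19) and the definition of $\hat k$, since $\hat ke^s\in[\log n,k_n]$.

By Lemma 3, both functions have second derivatives $O(\Phi(n))$. Taylor's theorem then forces both first derivatives at zero to be $o(\Phi(n))$. Their difference is $(\kappa-1)v\hat k$, so $\hat k=o(\Phi(n))$. It follows that

$$\Phi(n/2)\le\frac n2\beta_0(\hat k)+v\hat k\le\Big(\frac12+o(1)\Big)\Phi(n).$$

Iterating along $n=2^j$ gives $\Phi(2^j)\ge2^{j(1-o(1))}$. This contradicts (18).

**Part (b).** Here $\kappa>0$ and $\beta_0(k)\sim c_*k^{-4m}$ for some $c_*>0$. Let $k_*$ minimize $nc_*k^{-4m}+vk$. At $k=sk_*$, the centered criterion equals

$$(1+o(1))\,vk_*\Big(\frac{s^{-4m}}{4m}+\kappa s\Big),$$

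uniformly over the range in (19). The function of $s$ in parentheses is strictly convex and is minimized at $s=\kappa^{-1/(4m+1)}$. Hence $\hat k/k_*$ converges to this value, and

$$\mathrm{Ratio}_n\to\frac{s^{-4m}/(4m)+s}{1/(4m)+1}=\frac{\kappa+4m}{4m+1}\,\kappa^{-1/(4m+1)}.$$

**Part (c).** Here $\kappa<0$. By (4), $n\beta_0(k_n)\lesssim nk_n^{-2m}=o(k_n)$. So the centered criterion at $k_n$ equals $(\kappa v+o(1))k_n$. At $\hat k$ it is at least $(\kappa v-o(1))\hat k$, by (19). Since $\kappa v<0$, minimality forces $\hat k\ge(1-o(1))k_n$. Then (19) gives $L(\hat f_{\hat\lambda})\sim vk_n$, and (18) bounds the best loss. ∎
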